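\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\defeq}{\vcentcolon=}

\begin{document}

\title[The Gaussian limit for spherical slices]{A short proof of the Gaussian limit for integrals over spherical slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Alam on limits of spherical integrals. The theorem concerns the sphere $S^{n-1}(\sqrt n)$ cut by a fixed closed affine subspace of finite codimension in $\ell^2$. It says that the mean over this slice of a bounded continuous function of the first $k$ coordinates, with $k$ fixed, tends to a Gaussian integral, which may be degenerate. The original proof uses nonstandard analysis. Ours consists of one exact formula for the distribution of a linear functional on the slice, followed by the law of large numbers and L\'evy's continuity theorem. In a separate section, we extend the conclusion to every Borel function on $\R^k$ that is integrable for the limiting Gaussian measure.
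\end{abstract}

\maketitle

\section{Introduction}

A fixed number of coordinates of a uniformly chosen point of the sphere $S^{n-1}(\sqrt n)$ become Gaussian as $n$ grows. This fact has roots in statistical mechanics, and its history is recounted by Diaconis--Freedman \cite{DF} and Alam \cite{AlamLPM}. Sengupta \cite{Sengupta} studied what happens when the sphere is first cut by a fixed hyperplane of $\ell^2$, and Peterson--Sengupta \cite{PS} treated closed affine subspaces of any finite codimension. The limit is then a Gaussian integral attached to the subspace, that is, a value of the Gaussian Radon transform.

The theorem of Peterson and Sengupta \cite[Theorem 2.1]{PS} applies to bounded Borel functions on $\R^k$ when the limiting Gaussian measure has full support. Its proof disintegrates the surface measure and follows the resulting determinants and normalizing constants to the limit. They remark, after \cite[Theorem 4.1]{PS}, that their formula can be adapted to a smaller support. Alam \cite[Theorem 4.3]{Alam} proved the limit formula for bounded continuous functions with no condition on the support. He first treats finitely supported constraints by disintegration, and then reaches the general case through Loeb measures on a hyperfinite dimensional sphere, infinitesimal rotations, and overflow.

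We prove Alam's theorem by looking at one linear functional at a time. Its distribution on the slice has an exact expression in which the limit can be read off. The argument needs no nonstandard analysis, disintegration formula, or approximation of the function or of the constraints, and it has no separate degenerate case.

\subsection{Notation and definitions}

We regard $\R^n$ as the subspace of $\ell^2=\ell^2(\R)$ of sequences that vanish after the $n$th term, and write $x_{(n)}\defeq(x_1,\dots,x_n)$. Fix $k\in\mathbb N$ and put $\pi x\defeq x_{(k)}$. A function $f$ on $\R^k$ is identified with the function $f\circ\pi$ on $\ell^2$.

Fix orthonormal vectors $u^{(1)},\dots,u^{(\gamma)}\in\ell^2$ and a vector $p\in\R^\gamma$. Define $U\colon\ell^2\to\R^\gamma$ by
\[
Ux\defeq\bigl(\inp{x}{u^{(1)}},\dots,\inp{x}{u^{(\gamma)}}\bigr).
\]
Its restriction to $\R^n$ is the $\gamma\times n$ matrix $U_n$ with rows $(u^{(i)})_{(n)}$. Set
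\begin{align*}
A&\defeq\{x\in\ell^2: Ux=p\}, & A_n&\defeq A\cap\R^n,\\
H_n&\defeq\ker U_n, & S_{A_n}&\defeq A_n\cap S^{n-1}(\sqrt n).
\end{align*}
For large $n$ the slice $S_{A_n}$ is a sphere, as we check in Section \ref{sec:main}, and $\bar\sigma$ denotes its uniform probability measure.

Let $\mu$ be the Gaussian measure on $\R^k$ with mean and covariance
\[
\sum_{i=1}^{\gamma}p_i\,(u^{(i)})_{(k)}
\qquad\text{and}\qquad
I_k-\sum_{i=1}^{\gamma}(u^{(i)})_{(k)}\,(u^{(i)})_{(k)}^{\top}.
\]
Equivalently, for every $t\in\R^k$,
\begin{equation}\label{eq:mu}
\inp{t}{\cdot}\ \text{ has distribution }\ N\bigl(\inp{Ut}{p},\ \norm{t}^2-\norm{Ut}^2\bigr)\ \text{ under }\mu .
\end{equation}
The variance is nonnegative by Bessel's inequality, and it is allowed to be zero.

\subsection{Description of the results}

Our main purpose is to prove the following statement, which is \cite[Theorem 4.3]{Alam}.

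\begin{theorem}[Alam]\label{thm:main}
For every bounded continuous function $f\colon\R^k\to\R$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\int_{S_{A_n}}f\,d\bar\sigma=\int_{\R^k}f\,d\mu .
\end{equation}
\end{theorem}

The paper has two parts.
\begin{enumerate}[(i)]
\item Section \ref{sec:main} contains the whole proof of Theorem \ref{thm:main}. We find the distribution of $\inp{t}{\cdot}$ on $S_{A_n}$ (Lemma \ref{lem:law}) and let $n\to\infty$.
\item Section \ref{sec:L1} is a supplement, not needed for Theorem \ref{thm:main}. It extends \eqref{eq:limit} to all $\mu$-integrable Borel functions (Theorem \ref{thm:L1}). Peterson and Sengupta \cite{PS2} had obtained \eqref{eq:limit} for $f\in L^{1+\varepsilon}(\mu)$, $\varepsilon>0$, when $\mu$ has full support.
\end{enumerate}

The ingredients of Section \ref{sec:main} are classical. Normalizing a Gaussian vector and applying the law of large numbers is the usual way to treat the uncut sphere; see \cite{DF} for background and \cite{AlamLPM} for a nonstandard version. The reduction to linear functionals is the device of Cram\'er and Wold \cite{CW}, and the formula for the center of the slice also appears in \cite[Section 3]{PS}. Related Gaussian approximations arise in the work of Diaconis, Eaton and Lauritzen \cite{DEL} on linear models. What we add is the observation that these ingredients reduce Theorem \ref{thm:main} to the single formula \eqref{eq:law}.

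We quote two limit theorems, both found in \cite{Kallenberg}. By the \emph{strong law of large numbers}, independent standard normal variables $g_1,g_2,\dots$ satisfy $(g_1^2+\dots+g_n^2)/n\to1$ almost surely. By \emph{L\'evy's continuity theorem}, if the characteristic functions of probability measures $\nu_n$ on $\R^k$ converge pointwise to that of a probability measure $\nu$, then $\int f\,d\nu_n\to\int f\,d\nu$ for all bounded continuous $f$.

\section{Integrating bounded continuous functions over slices}\label{sec:main}

The entries of the $\gamma\times\gamma$ matrix $U_nU_n^\top$ are the $n$th partial sums of the series for $\inp{u^{(i)}}{u^{(j)}}=\delta_{ij}$. Hence this matrix is invertible for large $n$, and
\begin{equation}\label{eq:M}
M_n\defeq(U_nU_n^\top)^{-1}\longrightarrow I_\gamma .
\end{equation}
The point $\theta_n\defeq U_n^\top M_np$ lies in $A_n$ and is orthogonal to $H_n$. So for large $n$ we have $A_n=\theta_n+H_n$ with $\dim H_n=n-\gamma$, and $S_{A_n}$ is the sphere in $A_n$ with center $\theta_n$ and radius $r_n$, where
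\[
r_n^2=n-\norm{\theta_n}^2=n-\inp{p}{M_np}>0 .
\]

Let $g_1,g_2,\dots$ be independent standard normal variables.

\begin{lemma}\label{lem:law}
Let $t\in\R^k$ and $b\defeq Ut$. For large $n$, the distribution of $\inp{t}{\cdot}$ under the uniform measure on $S_{A_n}$ is that of
\begin{equation}\label{eq:law}
Y_n\defeq\inp{b}{M_np}+g_1\sqrt{\norm{t}^2-\inp{b}{M_nb}}\;
\sqrt{\frac{n-\inp{p}{M_np}}{g_1^2+\dots+g_{n-\gamma}^2}} .
\end{equation}
\end{lemma}

\begin{proof}
For $n\ge k$ we have $U_nt=b$, so the orthogonal projection of $t$ onto $H_n$ is $h_n\defeq t-U_n^\top M_nb$, and
\[
\inp{t}{\theta_n}=\inp{b}{M_np},\qquad \norm{h_n}^2=\norm{t}^2-\inp{b}{M_nb}.
\]
Choose an orthonormal basis $v_1,\dots,v_{n-\gamma}$ of $H_n$ with $h_n=\norm{h_n}v_1$. The distribution of $\sum_j g_jv_j$ is invariant under the orthogonal group of $H_n$, so the random point
\[
X_n\defeq\theta_n+r_n\,\frac{g_1v_1+\dots+g_{n-\gamma}v_{n-\gamma}}{\sqrt{g_1^2+\dots+g_{n-\gamma}^2}}
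\]
is uniform on $S_{A_n}$. Since $\inp{t}{v_1}=\norm{h_n}$ and $\inp{t}{v_j}=0$ for $j>1$, we get $\inp{t}{X_n}=Y_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t\in\R^k$. By \eqref{eq:M} and the law of large numbers,
\[
Y_n\longrightarrow Y\defeq\inp{b}{p}+g_1\sqrt{\norm{t}^2-\norm{b}^2}\qquad\text{almost surely}.
\]
The variable $Y$ has the distribution in \eqref{eq:mu}. Therefore, by bounded convergence,
\[
\int_{S_{A_n}}e^{\mathrm i\inp{t}{x}}\,d\bar\sigma(x)
=\mathbb E\,e^{\mathrm iY_n}\longrightarrow\mathbb E\,e^{\mathrm iY}
=\int_{\R^k}e^{\mathrm i\inp{t}{y}}\,d\mu(y).
\]
L\'evy's continuity theorem, applied to the images of the measures $\bar\sigma$ under $\pi$, gives \eqref{eq:limit}.
\end{proof}

\begin{remark}
The only matrix inverted above is $U_nU_n^\top$, which tends to the identity. The covariance of $\mu$ enters only through the coefficient of $g_1$, and nothing changes if that coefficient vanishes. This is why the support of $\mu$ plays no role.
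\end{remark}

\section{Extending the limit to integrable functions}\label{sec:L1}

In this section, we remove the assumptions of continuity and boundedness. As in \cite{Sengupta,PS,PS2}, we compute a density and use dominated convergence. The additional idea is to express the density through distances to the origin, instead of distances to the center of the slice. The inclusion $A_n\subseteq A$ then shows that a multiple of the limiting density is itself a dominating function.

Let $\nu_n$ be the image under $\pi$ of the uniform measure on $S_{A_n}$. It is carried by the affine subspace $F\defeq\pi(A)$ of $\R^k$. Let $d\defeq\dim F$, and let $dy$ be Lebesgue measure on $F$ (the unit point mass if $d=0$). For $y\in F$, define
\begin{align*}
q(y)&\defeq\inf\{\norm{x}^2: x\in A,\ \pi x=y\},\\
q_n(y)&\defeq\inf\{\norm{x}^2: x\in A_n,\ \pi x=y\}.
\end{align*}

\begin{lemma}\label{lem:q}
We have $\pi(A_n)=F$ for large $n$. For every $y\in F$,
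\[
\norm{y}^2\le q(y)\le q_n(y)\qquad\text{and}\qquad q_n(y)\to q(y).
\]
\end{lemma}

\begin{proof}
The inequalities follow from $\norm{\pi x}\le\norm{x}$ and $A_n\subseteq A$. Put $Tx\defeq(\pi x,Ux)$. The subspaces $T(\R^n)$ of $\R^{k+\gamma}$ increase with $n$, so they all equal one subspace $V$ from some index $m$ on. Since $Tx_{(n)}\to Tx$ and $V$ is closed, $V=T(\ell^2)$. Choose a linear map $R\colon V\to\R^m$ such that $TR$ is the identity of $V$.

For $x\in A$ and $n\ge m$, the point
\[
x_{(n)}+RT(x-x_{(n)})\in\R^n
\]
has the same image under $T$ as $x$. Thus it lies in $A_n$ and has the same first $k$ coordinates as $x$, which proves $\pi(A_n)=F$. It also tends to $x$, so $\limsup_n q_n(\pi x)\le\norm{x}^2$. Taking the infimum over $x\in A$ with $\pi x=y$ finishes the proof.
\end{proof}

In particular $q$, and $q_n$ for large $n$, are finite convex functions on $F$, and hence continuous. Write $a_+\defeq\max(a,0)$ and $c\defeq\gamma+d+2$.

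\begin{lemma}\label{lem:density}
For large $n$, the measure $\nu_n$ has a density on $F$ proportional to
\[
w_n(y)\defeq\Bigl(1-\frac{q_n(y)}{n}\Bigr)_+^{(n-c)/2}.
\]
\end{lemma}

\begin{proof}
For a continuous compactly supported function $\varphi$ on $F$, let
\[
J(s)\defeq\int_{\{x\in A_n:\ \norm{x}^2\le s\}}\varphi(\pi x)\,dx,
\]
where $dx$ is Lebesgue measure on $A_n$. The domain is the ball in $A_n$ with center $\theta_n$ and squared radius $s-\norm{\theta_n}^2$. Polar coordinates about $\theta_n$ therefore give
\[
J'(n)=\alpha_n\int_F\varphi\,d\nu_n ,
\]
where $\alpha_n$ is the area of $S_{A_n}$ divided by $2r_n$.

The fibers of the affine surjection $\pi\colon A_n\to F$ have dimension $n-\gamma-d$. The fiber over $y$ meets the domain in a ball of squared radius $s-q_n(y)$, or not at all if this number is negative. By Fubini's theorem,
\[
J(s)=\beta_n\int_F\varphi(y)\,\bigl(s-q_n(y)\bigr)_+^{(n-\gamma-d)/2}\,dy,
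\]
with $\beta_n>0$ independent of $s$ and $\varphi$. For $n>c$ the exponent exceeds $1$, so we may differentiate under the integral sign. Comparing the two expressions for $J'(n)$ shows that $\int\varphi\,d\nu_n$ equals $\int\varphi\,w_n\,dy$ times a positive constant independent of $\varphi$.
\end{proof}

\begin{theorem}\label{thm:L1}
There is an $n_0$, depending on $k$ and $A$, such that
\[
\nu_n\le 2e^{(\gamma+k+2)/2}\,\mu\qquad\text{for all }n\ge n_0 .
\]
Moreover, $\nu_n\to\mu$ in total variation, and \eqref{eq:limit} holds for every Borel function $f\colon\R^k\to\R$ with $\int|f|\,d\mu<\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:q}, $w_n\to e^{-q/2}$ pointwise on $F$. Let $n>c$. Where $q_n\ge n$ we have $w_n=0$. Where $q_n<n$, the inequalities $1-a\le e^{-a}$ and $q\le q_n$ give
\[
w_n\le\exp\Bigl(-\frac{q_n}{2}+\frac{c\,q_n}{2n}\Bigr)\le e^{c/2}e^{-q/2}.
\]
The right side is integrable because $q(y)\ge\norm{y}^2$. Hence
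\[
Z_n\defeq\int_Fw_n\,dy\longrightarrow Z\defeq\int_Fe^{-q/2}\,dy\in(0,\infty).
\]

Let $\nu$ be the probability measure $Z^{-1}e^{-q/2}\,dy$ on $F$. By Lemma \ref{lem:density},
\[
\frac{d\nu_n}{d\nu}=\frac{Z}{Z_n}\,w_n\,e^{q/2}.
\]
These functions tend to $1$ pointwise, and they are bounded by $2e^{c/2}$ as soon as $Z_n\ge Z/2$. By dominated convergence, $\nu_n\to\nu$ in total variation, and $\int f\,d\nu_n\to\int f\,d\nu$ for every $\nu$-integrable Borel function $f$. Finally, $\nu=\mu$ by Theorem \ref{thm:main}, and $c\le\gamma+k+2$.
\end{proof}

\begin{remark}
For the uncut sphere, a bound on the ratio of the two densities appears in \cite{DF}. For slices, the estimate in \cite{PS2} passes through translates of $\mu$, and an example there shows that a $\mu$-integrable function need not be integrable for those translates. This does not conflict with Theorem \ref{thm:L1}, whose proof compares $\nu_n$ directly with $\mu$.
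\end{remark}

\end{document}
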